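# A Short Proof of the Error Rates of the Asmussen–Kroese Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Asmussen–Kroese estimator is a conditional Monte Carlo estimator of the tail of a sum of a fixed number of i.i.d. positive random variables. We give a short derivation of the exact asymptotics of its variance when the summands are lognormal, are Weibull with shape below $\log(3/2)/\log 2$, or have a regularly varying density with tail index $\alpha>0$. For summands with finite variance, the proof is one application of dominated convergence. In all these cases the relative squared error decays like a power times an explicit slowly varying factor. Regular variation of the tail alone is shown to guarantee no rate of decay.

*Keywords:* Conditional Monte Carlo; Dominated convergence; Log-convex density; Rare event simulation; Regular variation; Weibull distribution

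## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. positive random variables with density $f$ and tail $\overline F=1-F$. Write $S_k=X_1+\dots+X_k$ and $M_k=\max_{i\le k}X_i$, and fix $n\ge2$. By symmetry, $\mathbb P(S_n>x)=n\,\mathbb P(S_n>x,\ X_n=M_n)$. Conditioning on the first $n-1$ summands shows that

$$Z_{\rm AK}(x)=n\,\overline F\big(M_{n-1}\vee(x-S_{n-1})\big)$$

is unbiased for $\mathbb P(S_n>x)$. Its performance is measured by the relative squared error

$$r(x)=\frac{\operatorname{Var}Z_{\rm AK}(x)}{\mathbb P(S_n>x)^2}.$$

The estimator is due to Asmussen & Kroese (2006). Hartinger & Kortschak (2009) proved that $r(x)\to0$ for a range of heavy tails, and exact rates were found by Asmussen & Kortschak (2012, 2015). Theorem 6.1 of Asmussen (2017) summarizes this work, without proof, in the form

$$r(x)\sim c\,x^{-\gamma}\quad\text{for some }\gamma>0, \tag{1.1}$$

for regularly varying and lognormal distributions, and for Weibull distributions with shape below $\log(3/2)/\log2$.

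Read literally, (1.1) needs two corrections. First, $c$ must in general be replaced by a slowly varying function; for the lognormal it is a multiple of $\log^2x$. Second, regular variation of the tail is not enough, and we assume regular variation of the density. Section 2 gives the exact statement, including all constants, and shows that (1.1) fails without these corrections.

What this note contributes is the proof. The rates belong to the work just cited, as do the ideas of linearizing $\overline F$ at $x$ and of isolating the largest summand when the variance is infinite. As I recall them, the earlier proofs handle regularly varying and Weibull tails separately and estimate the contributions from several regions of values of the summands. I have not been able to compare with their full texts, so this description and the detailed attributions are partly from memory.

Here all finite variance cases, including the whole Weibull range, follow from one dominated convergence argument with no splitting into regions (Section 3). The point is that the argument of $\overline F$ in $Z_{\rm AK}$ is at least as large as each simulated summand. For a log-convex density, this bounds the normalized error by a product of i.i.d. factors that does not depend on $x$. Combining concavity with dominated convergence is familiar from the subexponentiality criterion of Pitman (1980), and in the Weibull case our bound rests on the standard inequality $(t+s)^\beta-t^\beta\le(2^\beta-1)s^\beta$, $0\le s\le t$. Section 4 completes the proof for infinite variance.

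### Conventions

Limits are as $x\to\infty$, and $C$ denotes constants that depend only on $F$, $n$ and any auxiliary parameters that have been fixed. We put $V(x)=\mathbb E[X^2;X\le x]$.

The only outside results in the proof are the following textbook facts; see Bingham *et al.* (1987), Section 1.5. Let $f$ be regularly varying with index $-\alpha-1$, where $\alpha>0$.

* *Uniform convergence.* $f(xu)/f(x)\to u^{-\alpha-1}$ and $\overline F(xu)/\overline F(x)\to u^{-\alpha}$, uniformly in $u\ge a$, for each $a>0$.
* *Potter's bound.* For each $\delta>0$ there is a $t_0>0$ such that $f(xu)/f(x)\le2u^{-\alpha-1}(u^\delta\vee u^{-\delta})$ whenever $x,xu\ge t_0$.
* *Karamata's theorem.* $xf(x)\sim\alpha\overline F(x)$. If $\alpha=2$, then $V$ is slowly varying and $x^3f(x)=o(V(x))$.

We also use that $x^{-q}=o(\overline F(x))$ for $q>\alpha$ and that $\mathbb EX^p<\infty$ for $0<p<\alpha$.

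## 2 The Error Rates

We consider three classes of distributions:

* **(R)** $f$ is regularly varying with index $-\alpha-1$, where $\alpha>0$;
* **(L)** $\log X$ is normal$(\mu,\sigma^2)$;
* **(W)** $\overline F(x)=e^{-x^\beta}$, where $0<\beta<\log(3/2)/\log2$.

**Theorem 2.1.** *Assume* (R), (L) *or* (W). *Then $\mathbb P(S_n>x)\sim n\overline F(x)$, and*

$$\frac{\operatorname{Var}Z_{\rm AK}(x)}{n^2(n-1)}\sim
\begin{cases}
\operatorname{Var}(X)\,f(x)^2&\text{if }\mathbb EX^2<\infty,\\[2pt]
V(x)\,f(x)^2&\text{under (R) with }\alpha=2,\ \mathbb EX^2=\infty,\\[2pt]
k_\alpha\,\overline F(x)^3&\text{under (R) with }\alpha<2,
\end{cases}$$

*where*

$$k_\alpha=\int_0^\infty\Big[\big(u\vee(1-u)\big)^{-\alpha}-1\Big]^2\alpha u^{-\alpha-1}\,du\in(0,\infty).$$

The first case covers (L), (W), and (R) with $\alpha>2$, so the list is exhaustive. The hazard rate $f(x)/\overline F(x)$ is asymptotic to $\alpha/x$ under (R), to $\log x/(\sigma^2x)$ under (L) by Mills' ratio, and to $\beta x^{\beta-1}$ under (W). Substituting these gives:

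**Corollary 2.2.** *Under* (R), (L) *or* (W), *we have $r(x)\sim(n-1)\,\ell(x)\,x^{-\gamma}$, with $\gamma>0$ and the slowly varying function $\ell$ as follows.*

| Case | $\gamma$ | $\ell(x)$ |
|---|---|---|
| (W) | $2-2\beta$ | $\beta^2\operatorname{Var}X$ |
| (L) | $2$ | $\sigma^{-4}\operatorname{Var}(X)\log^2x$ |
| (R), $\mathbb EX^2<\infty$ | $2$ | $\alpha^2\operatorname{Var}X$ |
| (R), $\alpha=2$, $\mathbb EX^2=\infty$ | $2$ | $4V(x)$ |
| (R), $\alpha<2$ | $\alpha$ | $k_\alpha x^\alpha\overline F(x)$ |

Thus (1.1) holds with a constant $c\in(0,\infty)$ exactly when $\ell$ has a finite positive limit. This is so in the first and third rows, and in the last row if $\overline F(x)\sim ax^{-\alpha}$ for some $a>0$. In every row, $r(x)=o(x^{-\gamma'})$ for all $\gamma'<\gamma$.

The next result determines what remains true if only the tail is regularly varying. Part (a) is due to Hartinger & Kortschak (2009). The proof is in the Appendix and is not needed for the theorem.

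**Proposition 2.3.** *Let $\alpha>0$.*

(a) *If $\overline F$ is regularly varying with index $-\alpha$, then $r(x)\to0$.*

(b) *For every positive function $\eta(x)\to0$ there is such an $F$, with a density, for which $\limsup r(x)/\eta(x)>0$.*

## 3 Finite Variance

From now on, write $m=n-1$, $S=S_m$, $M=M_m$ and

$$Y=M\vee(x-S),\qquad D=\overline F(Y)-\overline F(x)=\int_Y^xf(t)\,dt .$$

Then $\operatorname{Var}Z_{\rm AK}(x)=n^2\operatorname{Var}D$ and $\mathbb P(S_n>x)=n\overline F(x)+n\,\mathbb ED$. So in each case we must find $\operatorname{Var}D$ and check that $\mathbb ED=o(\overline F(x))$.

Since $x\le Y+S\le nY$ and $M\le S$, we have

$$Y\ge x/n,\qquad|Y-x|\le S,\qquad Y=x-S\ \text{ if }x\ge S+M. \tag{3.1}$$

Under (R), uniform convergence gives $f(t)\le Cf(x)$ for $t\ge x/n$ and large $x$. Hence $|D|\le Cf(x)S\le C\overline F(x)M/x$. Also $|D|\le\overline F(x/n)\le C\overline F(x)$. Together these give, for all large $x$ and all values of the summands,

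$$|D|\le C\,\overline F(x)\,\big((M/x)\wedge1\big). \tag{3.2}$$

For (L) and (W), the following bound takes the place of (3.2).

**Lemma 3.1.** *Suppose that $\log f$ is finite, decreasing and convex on $[t_0,\infty)$, where $t_0>0$. Put $K(s)=f(s')/f(2s')$, where $s'=s\vee t_0$. Then for $x\ge nt_0$,*

$$\frac{|D|}{f(x)}\le S\prod_{i=1}^mK(X_i).$$

*Proof.* By convexity, $f(t)/f(t+s)$ is nonincreasing in $t\ge t_0$. For $t\ge s'$ it is therefore at most $f(s')/f(s'+s)\le K(s)$. Since $Y\ge X_i\vee t_0$ for each $i\le m$, telescoping (with $S_0=0$) gives

$$\frac{f(Y)}{f(Y+S)}=\prod_{i=1}^m\frac{f(Y+S_{i-1})}{f(Y+S_{i-1}+X_i)}\le\prod_{i=1}^mK(X_i).$$

For $t$ between $Y$ and $x$, we have $f(t)/f(x)\le f(Y)/f(Y+S)$. If $Y\le x$, this is because $Y\le t$ and $x\le Y+S$. If $Y>x$, the left side is at most $1$. Now integrate over $t$ and use $|Y-x|\le S$. ∎

*Proof of Theorem 2.1 when $\mathbb EX^2<\infty$.* Under (W) and (L), $-(\log f)'(t)$ equals

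$$\frac{1-\beta}{t}+\beta t^{\beta-1}\qquad\text{and}\qquad\frac1t\Big(1+\frac{\log t-\mu}{\sigma^2}\Big),$$

respectively. Both functions eventually decrease to $0$. So Lemma 3.1 applies, and $f(x-s)/f(x)\to1$ uniformly for bounded $s$. The latter also holds under (R). By (3.1), in all three cases we have almost surely, for large $x$,

$$\frac{D}{f(x)}=\int_0^S\frac{f(x-s)}{f(x)}\,ds\longrightarrow S. \tag{3.3}$$

It remains to dominate $|D|/f(x)$ by a square integrable random variable. Under (R), the variable $CM$ does so by (3.2). Under (W) and (L), Lemma 3.1 gives the bound $\prod_{i\le m}(1+X_i)K(X_i)$. By independence, it suffices that

$$\mathbb E\big[(1+X)^2K(X)^2\big]<\infty. \tag{3.4}$$

Under (L), $K(s)=Cs^{(\log2)/\sigma^2}$ for $s\ge t_0$, and $X$ has all moments. Under (W), $K(s)=2^{1-\beta}e^{(2^\beta-1)s^\beta}$ for $s\ge t_0$. Then (3.4) holds if $2(2^\beta-1)<1$, which is precisely the assumption $\beta<\log(3/2)/\log2$.

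By dominated convergence, (3.3) holds in $L^2$. Hence

$$\operatorname{Var}D\sim f(x)^2\operatorname{Var}S=m\operatorname{Var}(X)f(x)^2,$$

and $\mathbb ED=O(f(x))=o(\overline F(x))$. ∎

## 4 Infinite Variance

Only (R) with $\alpha\le2$ is left. Here the mean of $D$ is negligible, and (3.2) supplies the bounds needed for the second moment.

*Proof of Theorem 2.1 when $\alpha<2$.* Choose $p$ with $\alpha/2<p<\alpha\wedge1$. By (3.2),

$$\mathbb E|D|\le C\overline F(x)x^{-p}\,\mathbb EM^p=o\big(\overline F(x)^{3/2}\big).$$

It therefore suffices to show that $\mathbb ED^2\sim mk_\alpha\overline F(x)^3$.

Fix $0<\delta<\alpha\wedge(2-\alpha)$ and take $t_0$ from Potter's bound. By (3.2), the event $\{M\le t_0\}$ contributes $O(\overline F(x)^2x^{-2})=o(\overline F(x)^3)$ to $\mathbb ED^2$. On its complement, use symmetry to make $X_1$ the maximum, and substitute $X_1=xu$. Writing $D_u$ for the resulting value of $D$, we get

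$$\frac{\mathbb E[D^2;M>t_0]}{\overline F(x)^3}
=m\,\mathbb E\int_{t_0/x}^\infty\Big(\frac{D_u}{\overline F(x)}\Big)^2\,\mathbb I(X_2,\dots,X_m\le xu)\,\frac{xf(xu)}{\overline F(x)}\,du .$$

For fixed $u>0$ and $X_2,\dots,X_m$, the indicator tends to $1$ and $Y/x\to u\vee(1-u)$. So the integrand tends to the integrand defining $k_\alpha$. By (3.2) and Potter's bound, it is at most

$$C(u\wedge1)^2u^{-\alpha-1}(u^\delta\vee u^{-\delta}),$$

which is integrable on $(0,\infty)$ by the choice of $\delta$. Dominated convergence gives the limit $mk_\alpha$. ∎

*Proof of Theorem 2.1 when $\alpha=2$ and $\mathbb EX^2=\infty$.* Now $\mathbb EX<\infty$, so (3.2) gives $\mathbb ED=O(f(x))=o(\overline F(x))$. As $V(x)\to\infty$, it suffices to show that $\mathbb ED^2\sim mV(x)f(x)^2$.

Fix $0<\varepsilon<1/n$. By (3.2) and Karamata's theorem,

$$\mathbb E[D^2;M>\varepsilon x]\le C\,\overline F(x)^2\,\overline F(\varepsilon x)=O\big(x^3f(x)^3\big)=o\big(V(x)f(x)^2\big).$$

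On $\{M\le\varepsilon x\}$ we have $Y=x-S\ge(1-m\varepsilon)x$. Uniform convergence then gives, for large $x$,

$$1-\varepsilon\le\frac{D}{f(x)S}\le\frac{1+\varepsilon}{(1-m\varepsilon)^3}.$$

Finally, expand the square $S^2$. The mixed terms have bounded expectations, so

$$\mathbb E[S^2;M\le\varepsilon x]=mV(\varepsilon x)F(\varepsilon x)^{m-1}+O(1)\sim mV(x).$$

Combine the last three displays, and let $x\to\infty$ and then $\varepsilon\downarrow0$. ∎

## 5 Concluding remarks

1. The argument of Section 3 is not tied to the lognormal and Weibull families. It gives $\operatorname{Var}Z_{\rm AK}(x)\sim n^2(n-1)\operatorname{Var}(X)f(x)^2$ for every eventually decreasing and log-convex density that satisfies $f(x+1)/f(x)\to1$ and (3.4).

2. The bound on $\beta$, which goes back to Asmussen & Kroese (2006), cannot be relaxed. Let $\log(3/2)/\log2\le\beta<1$. Since $Y=M$ on $\{M>x/2\}$,
$$\mathbb E\big[\overline F(Y)^2;M>x/2\big]\ge F(x/2)^{m-1}\int_{x/2}^\infty\overline F(t)^2f(t)\,dt\sim\tfrac13\overline F(x/2)^3\ge\tfrac13\overline F(x)^2 .$$
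These distributions are subexponential, so $\mathbb EZ_{\rm AK}\sim n\overline F(x)$ (Embrechts *et al.*, 1997). As $\mathbb P(M>x/2)\to0$, the ratio $Z_{\rm AK}/\mathbb EZ_{\rm AK}$ cannot converge in $L^2$. Hence $r(x)\not\to0$.

## A Regular variation of the tail alone

*Proof of Proposition 2.3.* (a) By (3.1), $D/\overline F(x)\to0$ almost surely, and $|D|/\overline F(x)\le\overline F(x/n)/\overline F(x)=O(1)$. So $D/\overline F(x)\to0$ in $L^2$. This gives both $\mathbb P(S_n>x)\sim n\overline F(x)$ and $r(x)\to0$.

(b) For $k\ge1$, put $x_k=2^k+n$ and $\varepsilon_k=\eta(x_k)^{1/2}$. Let $b=\varepsilon_k$ on $[2^k-1,2^k]$ and $b=0$ outside these intervals. Define

$$\overline F(x)=x^{-\alpha}\exp\Big\{-\int_1^xb(t)\,dt\Big\},\qquad x\ge1 .$$

This distribution has a positive density on $(1,\infty)$. Its tail is regularly varying with index $-\alpha$, because $\int_x^{2x}b(t)\,dt\to0$.

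The events $A=\{S\le n\}$ and $B=\{n+1\le S\le n+2\}$ have positive probabilities. Take $x=x_k$ with $k$ large. By (3.1), $Y\ge2^k$ on $A$ and $Y\le2^k-1$ on $B$. So every value of $D$ on $B$ exceeds every value on $A$ by at least

$$\overline F(2^k-1)-\overline F(2^k)\ge(e^{\varepsilon_k}-1)\overline F(2^k)\ge\varepsilon_k\overline F(x_k).$$

With $D'$ an independent copy of $D$, it follows that

$$\operatorname{Var}D=\tfrac12\mathbb E(D-D')^2\ge\mathbb P(A)\,\mathbb P(B)\,\eta(x_k)\,\overline F(x_k)^2 .$$

Since $\mathbb P(S_n>x)\sim n\overline F(x)$ by (a), we conclude that $\liminf_k r(x_k)/\eta(x_k)\ge\mathbb P(A)\mathbb P(B)>0$. ∎
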